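# Wavelet shrinkage for random uniform design: an oracle inequality for all bounded functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Gaussian regression with a random uniform design, Cai and Brown sorted the observations and ran VisuShrink as on a regular grid. They obtained near-minimax rates for Hölder exponents $\alpha\ge 1/2$. We replace sorting by a randomized ordering of the same cost and leave VisuShrink unchanged. For wavelets that are Hölder continuous of order greater than $1/2$, the resulting estimator satisfies the Donoho–Johnstone oracle inequality, with factor $(2+o(1))\log n$, uniformly over all regression functions bounded by a given constant. We also identify the leading term of its risk. The Hölder rate extends to all $0<\alpha\le r$, where $r$ is the number of vanishing moments, and block thresholding removes the logarithmic factor. Sorting is shown to be suboptimal for $\alpha<1/2$ and for a step function.

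## 1. Introduction

The VisuShrink procedure of Donoho and Johnstone (1994) takes the discrete wavelet transform of $n$ equispaced observations, soft-thresholds at the universal level, and inverts the transform. Its theory rests on an oracle inequality: for every signal, the risk is within a factor of about $2\log n$ of that of an ideal rule which knows the coefficients worth keeping. Rates over smoothness classes and adaptation to jumps follow from this inequality.

Several methods carry wavelet shrinkage over to irregular designs, among them those of Hall and Turlach (1997) and Cai and Brown (1998). For a random uniform design the simplest is due to Cai and Brown (1999), who sort the responses by design point and give them to the equispaced algorithm. They proved the rate $(\log n/n)^{2\alpha/(1+2\alpha)}$ over Hölder classes with $1/2\le\alpha\le r$. Chicken (2003) removed the logarithm over certain Hölder and Besov classes by block thresholding the sorted data. Brown et al. (2002) established asymptotic equivalence with the white noise model, which in the Hölder scale requires $\alpha>1/2$.

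A second approach gives up the equispaced algorithm and thresholds the averages $n^{-1}\sum_i y_i\psi_{jk}(x_i)$ or warped versions of them. See Delyon and Juditsky (1996), Kerkyacharian and Picard (2004) and Kulik and Raimondo (2009). This yields near-minimax rates over Besov classes, as does the model selection method of Baraud (2002). The variances of these averages depend on the regression function, however, and the thresholding results require enlarged thresholds.

Here we show that the equispaced algorithm, with its usual threshold, retains its oracle inequality under a random uniform design if the responses are listed in a different order. The regression function need only be bounded, the bound need not be known, and the wavelet must be mildly regular. Sorting displaces almost every observation by about $n^{-1/2}$, and neighbouring observations move together. Our ordering leaves most observations within $O(1/n)$ of their positions and moves a few of them far. The resulting errors are scattered, and thresholding removes them along with the noise.

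The ordering equalizes the two halves of each dyadic interval. Recursive equalization goes back to Ajtai et al. (1984) in the matching problem. Smirnov and Vershynin (2025) equalize halves by relocating randomly chosen points in order to reduce discrepancy. Our rule is a variant of theirs in which a relocated point keeps its later binary digits. The contribution of this paper is its use in regression and the analysis of the risk.

Section 2 gives the estimator and the main results, and Section 3 compares it with the sorted estimator. Section 4 collects the approximation bounds. The theorems are proved in Section 5.

## 2. Methodology

### 2.1. Wavelets

Let $\phi$ and $\psi$ be bounded, compactly supported father and mother wavelets of an orthonormal multiresolution analysis. Assume that $\int\phi=1$ and that $\psi$ has $r\ge1$ vanishing moments. Theorem 1 uses one further condition:

**(R)** $\phi$ and $\psi$ are Hölder continuous of some order $\rho\in(1/2,1]$.

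The Daubechies wavelets with $r\ge2$ satisfy (R); see Daubechies (1992, Chapter 7).

Functions on $[0,1)$ are extended periodically, and may jump at the integers. We write $\phi_{jk},\psi_{jk}$, $1\le k\le2^j$, for the periodized wavelets, fix a coarsest level $j_0$, and put $\xi_{jk}=\langle f,\phi_{jk}\rangle$ and $\theta_{jk}=\langle f,\psi_{jk}\rangle$.

Let $n=2^J$. We list the $n$ functions $\phi_{j_0k}$ and $\psi_{jk}$, $j_0\le j<J$, under a single index as $\psi_\gamma$, and put $\theta_\gamma=\langle f,\psi_\gamma\rangle$. The discrete wavelet transform is the orthogonal matrix $W$ whose row $w_\gamma$ has entries $w_{\gamma i}=\langle\psi_\gamma,\phi_{Ji}\rangle$. It maps $(\xi_{Ji})$ to $(\theta_\gamma)$.

### 2.2. The estimator

We observe

$$y_i=f(x_i)+\sigma z_i,\qquad i=1,\dots,n=2^J. \tag{1}$$

The $x_i$ are uniform on $[0,1)$, the $z_i$ are $N(0,1)$, all are independent, and $\sigma>0$ is known.

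Let $I_i=[(i-1)/n,i/n)$ be the $i$th *cell*, and let $N_\ell=n2^{-\ell}$. Initially all observations are allotted to $[0,1)$. At stage $\ell=0,\dots,J-1$, each dyadic interval of length $2^{-\ell}$ holds $N_\ell$ observations and divides them as follows.

1. An observation is sent to the left half if the $(\ell+1)$st binary digit of its design point is $0$, and to the right half otherwise.
2. If one half has received $N_\ell/2+q$ observations with $q>0$, then $q$ of them, chosen uniformly with fresh randomization, are *transferred* to the other half.

The design points themselves are never altered. At the end each cell $I_i$ holds one observation, which we call $(X_i,Y_i)$. We refer to this as the *balanced ordering*. It takes $O(n\log n)$ operations and does not use the responses.

Now apply VisuShrink to $Y=(Y_1,\dots,Y_n)$. That is, let $\tilde\xi_{j_0k}$ and $\tilde\theta_{jk}$ be the entries of $n^{-1/2}WY$, put $\lambda=\sigma\sqrt{2n^{-1}\log n}$ and $\eta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$, and set

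$$\hat f=\sum_k\tilde\xi_{j_0k}\phi_{j_0k}+\sum_{j=j_0}^{J-1}\sum_k\eta_\lambda(\tilde\theta_{jk})\psi_{jk}.$$

The risk of $\hat f$ is described by

$$R_n(f)=\sum_{j\ge j_0}\sum_k\min(\theta_{jk}^2,\lambda^2).$$

**Theorem 1.** *Assume (1) and (R), and let $B<\infty$. There are $C$ and $n_0$, depending only on $B$, $\sigma$, $j_0$ and the wavelets, such that for all $n\ge n_0$ and every measurable $f$ with $|f|\le B$,*

$$\Big|E\|\hat f-f\|_2^2-R_n(f)\Big|\le\frac{C}{\sqrt{\log n}}\big(R_n(f)+\lambda^2\big), \tag{2}$$

$$\Big|\frac1n\sum_{i=1}^nE\big(\hat f(x_i)-f(x_i)\big)^2-R_n(f)\Big|\le\frac{C}{\sqrt{\log\log n}}\big(R_n(f)+\lambda^2\big). \tag{3}$$

The Besov bodies $\Theta^\alpha_p(M)$ and Hölder classes $\Lambda^\alpha(M)$ used below are defined in Section 4.

**Corollary 1.** *Under the assumptions of Theorem 1, both risks are at most*

$$(2+o(1))\log n\,\Big\{\frac{\sigma^2}{n}+\sum_{j\ge j_0}\sum_k\min\Big(\theta_{jk}^2,\frac{\sigma^2}{n}\Big)\Big\}, \tag{4}$$

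*uniformly over $|f|\le B$. If also $f\in\Theta^\alpha_p(M)$, where $0<p\le\infty$ and $\alpha>(1/p-1/2)_+$, then both risks are at most $C(\log n/n)^{2\alpha/(1+2\alpha)}$.*

For the integrated risk over Hölder classes, condition (R) is unnecessary. The logarithm can also be removed by block thresholding, in the manner of Hall et al. (1998) and Cai (1999). Let $b$ be an integer with $1\le b\le\log n$. Cut each level into consecutive blocks $Q$ of length $b$, the last possibly shorter. Replace each block $\tilde\theta_Q$ by

$$\big(1-\lambda_b/\|\tilde\theta_Q\|\big)_+\tilde\theta_Q,\qquad\lambda_b=\lambda+\sigma\sqrt{(b-1)/n},$$

where $\|\cdot\|$ is the Euclidean norm. Call the resulting estimator $\hat f_b$, so that $\hat f_1=\hat f$.

**Theorem 2.** *Assume (1), and let $0<\alpha\le r$ and $M<\infty$. For all large $n$ and all $1\le b\le\log n$,*

$$\sup_{f\in\Lambda^\alpha(M)}E\|\hat f_b-f\|_2^2\le C\Big(\frac{\log n}{bn}\Big)^{2\alpha/(1+2\alpha)}.$$

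The choice $b=1$ gives the rate of Cai and Brown without the restriction $\alpha\ge1/2$. The choice $b=\lfloor\log n\rfloor$ gives the minimax rate $n^{-2\alpha/(1+2\alpha)}$ (Stone, 1982), simultaneously for all $0<\alpha\le r$.

**Remark 1.** If $f$ is fixed, bounded and has a nonzero wavelet coefficient, then $R_n(f)\ge\lambda^2$ for large $n$. Both risks in Theorem 1 are then $(1+o(1))R_n(f)$. The proof also gives (2) in the ideal model where the true coefficients are observed with independent $N(0,\sigma^2/n)$ errors. To first order, therefore, the random design costs VisuShrink nothing.

**Remark 2.** The results are asymptotic, and our constants grow rapidly with $B/\sigma$. When $B/\sigma$ is large compared with $\sqrt{\log n}$, transferred observations can survive the threshold. We make no claim about numerical performance in that regime.

## 3. Comparison with sorting

Let $\hat f_*$ be the estimator of Cai and Brown (1999), defined like $\hat f$ but with the responses listed in increasing order of the design points. The results above are false for $\hat f_*$.

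**Theorem 3.** *Assume (1). Each of the following holds for some $c>0$ and all large $n$.*

(i) *If $0<\alpha<1/2$ and $M>0$, then $\sup_{f\in\Lambda^\alpha(M)}E\|\hat f_*-f\|_2^2\ge cn^{-\alpha}$.*

(ii) *If $f=1_{[0,1/2)}$, then $E\|\hat f_*-f\|_2^2\ge cn^{-1/2}$.*

Part (i) remains true for any rule that moves each coefficient of the sorted data by at most a constant multiple of $\lambda$. This includes hard thresholding and the block rules above.

Table 1 summarizes the comparison. Its second row uses the fact that functions bounded in supremum norm and in total variation lie in some $\Theta^1_1(M)$. Its third row uses the fact that a step function has $O(1)$ nonzero coefficients per level.

*Table 1. Order of the maximal integrated risk of VisuShrink, under (R).*

| Class | Sorted ordering, at least | Balanced ordering, at most |
|---|---|---|
| $\Lambda^\alpha(M)$, $0<\alpha<1/2$ | $n^{-\alpha}$ | $(\log n/n)^{2\alpha/(1+2\alpha)}$ |
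| Supremum norm and total variation at most $1$ | $n^{-1/2}$ | $(\log n/n)^{2/3}$ |
| The function $1_{[0,1/2)}$ | $n^{-1/2}$ | $(\log n)^2/n$ |

## 4. Wavelet approximation

From now on, constants may depend on the wavelets, $j_0$, $\sigma$ and the parameters of the function class, but not on $n$, $b$ or $f$. Throughout, $n$ is sufficiently large.

**Definition 1.** (i) Let $m$ be the largest integer less than $\alpha$. The class $\Lambda^\alpha(M)$ consists of the functions with $|f^{(m)}(x)-f^{(m)}(y)|\le M|x-y|^{\alpha-m}$ on $[0,1)$. When $\alpha>1$ we also require $|f'|\le M$.

(ii) The class $\Theta^\alpha_p(M)$ consists of the functions with $\|(\theta_{jk})_k\|_{\ell_p}\le M2^{-j(\alpha+1/2-1/p)}$ for all $j\ge j_0$.

The first lemma is standard. It follows by subtracting a Taylor polynomial on the support of $\psi_{jk}$. The exceptional wavelets are those whose support meets the endpoints.

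**Lemma 1.** *If $|f|\le B$, then $|\theta_{jk}|\le C2^{-j/2}$. If $f\in\Lambda^\alpha(M)$ and $\alpha\le r$, then $|\theta_{jk}|\le C2^{-j(\alpha+1/2)}$ for all but at most $C$ values of $k$ at each level.*

The effect of the ordering will be measured through the modulus of continuity $\omega(h)=\sup_{|u|\le h}\|f(\cdot+u)-f\|_2$. Put

$$a_\ell=2^\ell\omega(2^{-\ell})^2,\qquad A=\sum_{\ell=0}^Ja_\ell .$$

Let $\bar f_i$ be the average of $f$ over $I_i$, and let $\bar f$ be the corresponding step function.

**Lemma 2.** *We have $n\|f-\bar f\|_2^2\le a_J$ and $\sum_i(\bar f_i-\sqrt n\,\xi_{Ji})^2\le Ca_J$.*

**Proof.** First,
$$\|f-\bar f\|_2^2=\frac n2\sum_i\iint_{I_i\times I_i}(f(x)-f(x'))^2\,dx\,dx'\le\omega(1/n)^2.$$
Next, $\sqrt n\,\phi_{Ji}$ has integral one, is bounded by $Cn$, and is supported within $C/n$ of $I_i$. By the Cauchy–Schwarz inequality,
$$(\bar f_i-\sqrt n\,\xi_{Ji})^2\le Cn^2\int_{I_i}\int_{|u|\le C/n}(f(x+u)-f(x))^2\,du\,dx.$$
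Sum over $i$ and use the subadditivity of $\omega$. $\square$

For bounded functions, the $a_\ell$ are controlled by $R_n(f)$ itself.

**Proposition 1.** *Assume (R) and $|f|\le B$. Then*

$$A\le C\big(1+nR_n(f)\big),\qquad\sum_{\ell:\,N_\ell>\log n}a_\ell\le C\Big(1+\frac{nR_n(f)}{\log n}\Big). \tag{5}$$

**Proof.** Let $s_j^2=\sum_k\theta_{jk}^2$ for $j\ge j_0$, and let $s_j=0$ otherwise. By (R) and the bounded overlap of the supports, a translation by $|u|\le2^{-j}$ changes $\sum_k\theta_{jk}\psi_{jk}$ by at most $C(2^j|u|)^\rho s_j$ in $L_2$. Hence
$$\omega(2^{-\ell})\le C2^{-\ell\rho}+C\sum_{j\le\ell}2^{(j-\ell)\rho}s_j+2\Big(\sum_{j>\ell}s_j^2\Big)^{1/2}.$$
Since $\rho>1/2$, the Cauchy–Schwarz inequality gives
$$a_\ell\le C2^{-\ell(2\rho-1)}+C\sum_{j\le\ell}2^{-(\ell-j)(\rho-1/2)}2^js_j^2+C2^\ell\sum_{j>\ell}s_j^2 .$$
Thus $\sum_{\ell\le m}a_\ell\le C+C\sum_{j,k}2^{\min(j,m)}\theta_{jk}^2$ for every $m$.

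A term with $|\theta_{jk}|\le\lambda$ is at most $2^m\theta_{jk}^2$. Any other term is at most $C$ by Lemma 1, and there are at most $R_n(f)/\lambda^2$ such terms. Therefore
$$\sum_{\ell\le m}a_\ell\le C+C\big(2^m+n/\log n\big)R_n(f).$$
Take $m=J$, and then the largest $m$ with $N_m>\log n$. $\square$

## 5. Proofs

By rescaling we take $\sigma=1$. We assume that $|f|\le B$ with $B\ge1$, and write $L=\sqrt{2\log n}$. The ordering does not involve the errors. Hence the $\gamma$th entry of $WY$ is

$$\sqrt n\,\theta_\gamma+\beta_\gamma+Z_\gamma,\qquad\beta_\gamma=\sum_iw_{\gamma i}f(X_i)-\sqrt n\,\theta_\gamma, \tag{6}$$

where the $Z_\gamma$ are independent $N(0,1)$ variables, independent of the design and the ordering. We first find the law of the ordering and then study the perturbations $\beta_\gamma$.

### 5.1. The law of the ordering

Let $\tau_\ell$ be the map of $[0,1)$ that changes the $(\ell+1)$st binary digit. These maps commute and preserve Lebesgue measure. Put $\Delta_\ell h=h\circ\tau_\ell-h$.

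Let $\delta_{i\ell}=1$ if the observation that ends in $I_i$ was transferred at stage $\ell$, and let $\delta_{i\ell}=0$ otherwise. Let $X_i^\ell$ be the point with the first $\ell$ digits of $I_i$ and the remaining digits of $X_i$. Then $X_i^0=X_i$, the point $U_i=X_i^J$ lies in $I_i$, and for any function $h$,

$$h(X_i^\ell)=h(X_i^{\ell+1})+\delta_{i\ell}\,\Delta_\ell h(X_i^{\ell+1}). \tag{7}$$

For a dyadic interval $v$ of length $2^{-\ell}$, $\ell<J$, let $T_v=\{i:I_i\subset v,\ \delta_{i\ell}=1\}$ and $N_v=N_\ell$.

**Lemma 3.** (i) *The sets $T_v$ and the points $U_i$ are mutually independent, and $U_i$ is uniform on $I_i$. The set $T_v$ can be generated as follows. Draw $S_v\sim\mathrm{Bin}(N_v,1/2)$. Then choose $|S_v-N_v/2|$ cells uniformly without replacement, from the right half of $v$ if $S_v>N_v/2$ and from the left half otherwise.*

(ii) *Apart from their order, $X_1^\ell,\dots,X_n^\ell$ are distributed as $n$ independent points, of which $N_\ell$ are uniform on each dyadic interval of length $2^{-\ell}$.*

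**Proof.** Fix a bijection between observations and cells. For each $v$, fix a set of $q_v$ cells contained in one half of $v$. The algorithm produces this bijection and these sets for exactly one value of the first $J$ digits of the design points and one outcome of the random selections. The probability of this event is
$$2^{-nJ}\prod_v\binom{N_v/2+q_v}{q_v}^{-1}.$$
There are $n!=\prod_v\binom{N_v}{N_v/2}$ bijections, and $\sum_vN_v=nJ$. The probability of the prescribed sets is therefore
$$\prod_v2^{-N_v}\binom{N_v}{N_v/2}\binom{N_v/2+q_v}{q_v}^{-1}=\prod_v2^{-N_v}\binom{N_v}{N_v/2+q_v}\binom{N_v/2}{q_v}^{-1},$$
which is the product law in (i).

The stages before stage $\ell$ use only the first $\ell$ digits. Given those digits and stages, the later digits are still independent fair bits. This proves (ii) and, with $\ell=J$, the assertions about the $U_i$. $\square$

For $I_i\subset v$, let $\pi_{i\ell}=P(\delta_{i\ell}=1\mid S_v)$. This equals $(2S_v/N_\ell-1)_+$ on the right half of $v$ and $(1-2S_v/N_\ell)_+$ on the left half. Its mean $\varepsilon_\ell$ does not depend on $i$, and

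$$\varepsilon_\ell\le N_\ell^{-1/2},\qquad E\pi_{i\ell}^2\le N_\ell^{-1},\qquad E\pi_{i\ell}^4\le3N_\ell^{-2}. \tag{8}$$

We split $\delta_{i\ell}-\varepsilon_\ell=\zeta_{i\ell}+\chi_{i\ell}$ into two centred parts, and define weights $\nu_\ell$, by

$$\begin{aligned}
\zeta_{i\ell}&=\delta_{i\ell}-\varepsilon_\ell,&\nu_\ell&=1&&\text{if }N_\ell\le\log n,\\
\zeta_{i\ell}&=(\delta_{i\ell}-\pi_{i\ell})\,1\{\pi_{i\ell}\le N_\ell^{-1/4}\},&\nu_\ell&=N_\ell^{-1/4}&&\text{if }N_\ell>\log n.
\end{aligned}$$

Also put $\nu_J=1$. Then $\sum_\ell\nu_\ell\le C\log\log n$.

**Lemma 4.** *Let $\ell<J$.*

(i) *For any fixed set $T$ of indices, $E(\sum_{i\in T}\delta_{i\ell})^2\le|T|N_\ell^{-1/2}+|T|^2N_\ell^{-1}$.*

(ii) *We have $\chi_{i\ell}=0$ if $N_\ell\le\log n$, and $E\chi_{i\ell}^2\le4/N_\ell$ otherwise.*

(iii) *For $u\in\mathbb R^n$, $\log E\exp(\sum_iu_i\zeta_{i\ell})\le\nu_\ell\,e^{\|u\|_\infty}\|u\|^2$.*

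**Proof.** For $i\ne i'$, Lemma 3 gives $E\delta_{i\ell}\delta_{i'\ell}\le E\pi_{i\ell}\pi_{i'\ell}\le N_\ell^{-1}$. This proves (i).

If $N_\ell>\log n$, then (8) and Markov's inequality give
$$E\chi_{i\ell}^2\le E(\delta_{i\ell}-\zeta_{i\ell})^2\le E\pi_{i\ell}^2+P(\pi_{i\ell}>N_\ell^{-1/4})\le4/N_\ell ,$$
which proves (ii).

For (iii), by independence we may assume that $u$ is supported on the cells of one interval $v$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Together with $1+x\le e^x$, this yields
$$\log E\Big[e^{\sum_iu_i(\delta_{i\ell}-\pi_{i\ell})}\,\Big|\,S_v\Big]\le\sum_i\pi_{i\ell}(e^{u_i}-1-u_i)\le\tfrac12\Big(\max_{I_i\subset v}\pi_{i\ell}\Big)e^{\|u\|_\infty}\|u\|^2.$$
This proves (iii) when $N_\ell>\log n$, because all the $\zeta_{i\ell}$ in $v$ vanish if the maximum exceeds $\nu_\ell$.

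When $N_\ell\le\log n$, bound the maximum by one. It remains to treat $\sum_iu_i(\pi_{i\ell}-\varepsilon_\ell)$. This is a centred function of $N_\ell$ independent bits, and changing one bit changes it by at most $d=2\|u\|N_\ell^{-1/2}$. By the bounded differences inequality in its exponential form (Boucheron et al., 2013, Section 6.1), its exponential has mean at most $\exp(N_\ell d^2/8)=\exp(\|u\|^2/2)$. Multiplying the two bounds proves (iii). $\square$

### 5.2. The perturbation of the coefficients

The next lemma shows that each perturbation is at most of the order of the noise.

**Lemma 5.** *Under (R), $E\beta_\gamma^2\le C$ for every $\gamma$.*

**Proof.** Let $j$ be the level of $\psi_\gamma$. The sum $n^{-1/2}\sum_if(X_i)\psi_\gamma(X_i)$ does not depend on the ordering. It has mean $\sqrt n\,\theta_\gamma$ and variance at most $B^2$. It differs from $\sum_iw_{\gamma i}f(X_i)$ by at most $B(K_1+K_2)$, where
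$$K_1=\sum_i|w_{\gamma i}-n^{-1/2}\psi_\gamma(U_i)|,\qquad K_2=n^{-1/2}\sum_i|\psi_\gamma(U_i)-\psi_\gamma(X_i)|.$$

The $i$th term of $K_1$ is $|\int(\psi_\gamma-\psi_\gamma(U_i))\phi_{Ji}|\le CN_j^{-1/2-\rho}$, and at most $CN_j$ terms are nonzero. Thus $K_1\le C$.

For $K_2$ we use (7). The function $\Delta_\ell\psi_\gamma$ is bounded by $C2^{j/2}\min(1,2^{(j-\ell)\rho})$ and vanishes outside a set of measure $C2^{-j}$. By Lemma 3, the set $T=\{i:\Delta_\ell\psi_\gamma(X_i^{\ell+1})\ne0\}$ is independent of $(\delta_{i\ell})_i$ and satisfies $E|T|^2\le CN_j^2$. Lemma 4(i) and Minkowski's inequality now give
$$(EK_2^2)^{1/2}\le C\sum_{\ell<J}\min(1,2^{(j-\ell)\rho})\big(N_\ell^{-1/4}+2^{(\ell-j)/2}\big)\le C,$$
since $\rho>1/2$. $\square$

We next decompose $\beta_\gamma$ by revealing the transfers from the finest stage to the coarsest. For $\ell\le J$, let $\mathcal F_\ell$ be generated by all the $U_i$ and all the $\delta_{i\ell'}$ with $\ell'\ge\ell$. Let $\mathcal F_{J+1}$ be trivial. Condition (R) is not needed here.

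**Lemma 6.** *There are random variables $e_\gamma$, and $\mathcal F_\ell$-measurable random linear forms $D_\ell$ on $\mathbb R^n$, such that*

$$\beta_\gamma=E\beta_\gamma+\sum_{\ell=0}^JD_\ell(w_\gamma)+e_\gamma, \tag{9}$$

$$\sum_\gamma(E\beta_\gamma)^2\le CJA,\qquad\sum_\gamma Ee_\gamma^2\le8\sum_{\ell:\,N_\ell>\log n}a_\ell . \tag{10}$$

*For each unit vector $w$ we have $E[D_\ell(w)\mid\mathcal F_{\ell+1}]=0$. There is also an $\mathcal F_{\ell+1}$-measurable $V_\ell(w)\in[0,4B^2\nu_\ell]$ such that*

$$E[e^{tD_\ell(w)}\mid\mathcal F_{\ell+1}]\le\exp\big(t^2e^{2B|t|}V_\ell(w)\big),\qquad t\in\mathbb R, \tag{11}$$

$$\sum_\gamma EV_\ell(w_\gamma)\le2N_\ell a_\ell,\qquad\sum_\gamma ED_\ell(w_\gamma)^2\le2N_\ell a_\ell . \tag{12}$$

**Proof.** Put $g_0=f$ and $g_{\ell+1}=g_\ell+\varepsilon_\ell\Delta_\ell g_\ell$. Each $g_\ell$ is a convex combination of compositions of $f$ with digit changes. Hence $|g_\ell|\le B$ and
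$$\|\Delta_\ell g_\ell\|_2^2\le\|\Delta_\ell f\|_2^2\le2\omega(2^{-\ell})^2.$$
For $\ell<J$, let $c_{i\ell}=\Delta_\ell g_\ell(X_i^{\ell+1})$. By (7),
$$g_\ell(X_i^\ell)=g_{\ell+1}(X_i^{\ell+1})+c_{i\ell}(\zeta_{i\ell}+\chi_{i\ell}).$$
Summing over $\ell$ gives
$$f(X_i)=g_J(U_i)+\sum_{\ell<J}c_{i\ell}(\zeta_{i\ell}+\chi_{i\ell}).$$
Let $\mu_i$ and $c_{iJ}^2$ be the mean and variance of $g_J(U_i)$. Define
$$D_J(w)=\sum_iw_i(g_J(U_i)-\mu_i),\qquad D_\ell(w)=\sum_iw_ic_{i\ell}\zeta_{i\ell}\quad(\ell<J),$$
$$V_\ell(w)=\nu_\ell\sum_iw_i^2c_{i\ell}^2,\qquad e_\gamma=\sum_iw_{\gamma i}\sum_{\ell<J}c_{i\ell}\chi_{i\ell}.$$

The $c_{i\ell}$ are $\mathcal F_{\ell+1}$-measurable and bounded by $2B$. The variables $(\zeta_{i\ell},\chi_{i\ell})_i$ are centred and independent of $\mathcal F_{\ell+1}$. So $Ef(X_i)=\mu_i$, and (9) holds. For $\ell<J$, (11) follows from Lemma 4(iii). For $\ell=J$, it follows from independence and $e^x\le1+x+x^2e^{|x|}$.

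We claim that $\sum_iEc_{i\ell}^2\le2N_\ell a_\ell$. For $\ell<J$ the sum equals $n\|\Delta_\ell g_\ell\|_2^2$, by Lemma 3(ii). For $\ell=J$ it equals $n\|g_J-\bar g_J\|_2^2$. This is at most $n\|f-\bar f\|_2^2\le a_J$, because the digit changes commute with averaging over cells. The claim and the orthogonality of $W$ give (12).

For fixed $i$, the variables $c_{i\ell}\chi_{i\ell}$ are orthogonal. The claim and Lemma 4(ii) therefore give the second bound in (10).

Finally, (8) gives $\sqrt n\,\|g_J-f\|_2\le\sum_{\ell<J}\sqrt{2a_\ell}$. By Lemma 2,
$$\sum_\gamma(E\beta_\gamma)^2=\sum_i(\mu_i-\sqrt n\,\xi_{Ji})^2\le2n\|g_J-f\|_2^2+Ca_J\le CJA.\qquad\square$$

### 5.3. Proof of Theorem 1 and Corollary 1

Let $\Psi(x)=E(|x+Z|-L)_+^2$, where $Z\sim N(0,1)$. This function is convex, and $\Psi(x+y)\le2\Psi(x)+2y^2$. Since $u_+^2\le e^{tu}$ for $t\ge1$,

$$\Psi(x)\le2\exp\big(t^2/2+t|x|-tL\big),\qquad t\ge1. \tag{13}$$

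The choice $t=L$ gives $\Psi(x)\le2n^{-1}e^{L|x|}$. Treating $|x|\le1/L$ and $|x|>1/L$ separately, we deduce

$$\Psi(x)\le C/n+2n^{-1/2}L^2x^2,\qquad|x|\le L/4. \tag{14}$$

Write $R=R_n(f)$. Let $f_\lambda$ be the function obtained by applying $\eta_\lambda$ to all the true coefficients $\theta_{jk}$. Then $\|f_\lambda-f\|_2^2=R$. By Lemma 1, $f_\lambda$ has no terms with $j\ge J$. The main task is to prove

$$nE\|\hat f-f_\lambda\|_2^2\le C\Big(1+\frac{nR}{\log n}\Big). \tag{15}$$

*Step 1: large coefficients.* Call $\gamma$ large if $\psi_\gamma$ is a father wavelet or $\sqrt n|\theta_\gamma|>L/24$, and small otherwise. There are at most $C(1+nR/\log n)$ large indices. Soft thresholding is a contraction, so each contributes at most $E(\beta_\gamma+Z_\gamma)^2$ to the left side of (15). This is bounded by Lemma 5.

*Step 2: a decomposition for the small coefficients.* A small index contributes $E\Psi(\sqrt n\,\theta_\gamma+\beta_\gamma)$. Let $\kappa=e^{-7BL}$ and put
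$$H_{\gamma\ell}=1\Big\{\sum_{\ell'\ge\ell}V_{\ell'}(w_\gamma)\le\kappa\Big\},$$
$$D'_\gamma=\sum_\ell H_{\gamma\ell}D_\ell(w_\gamma),\qquad D''_\gamma=\sum_\ell(1-H_{\gamma\ell})D_\ell(w_\gamma).$$
Note that $H_{\gamma\ell}$ is $\mathcal F_{\ell+1}$-measurable. By (9) and convexity,

$$\Psi(\sqrt n\,\theta_\gamma+\beta_\gamma)\le\Psi\big(3(\sqrt n\,\theta_\gamma+E\beta_\gamma)\big)+\Psi(3D'_\gamma)+\Psi(3D''_\gamma)+2e_\gamma^2. \tag{16}$$

We sum the expectations of these four terms over the small indices. By (10) and (5), the last sum is at most $C(1+nR/\log n)$.

For the first sum, Lemma 5 gives $|E\beta_\gamma|\le L/24$, so (14) applies. By (10) and (5), this sum is at most
$$C+Cn^{-1/2}L^2(nR+JA)\le C(1+nR/\log n).$$

*Step 3: the term $D'_\gamma$.* By construction, $\sum_\ell H_{\gamma\ell}V_\ell(w_\gamma)\le\kappa$. The exponential supermartingale supplied by (11) gives
$$Ee^{\pm3LD'_\gamma}\le\exp(9L^2e^{6BL}\kappa)\le C.$$
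Thus $E\Psi(3D'_\gamma)\le C/n$, by (13) with $t=L$. These terms sum to at most $C$.

*Step 4: the term $D''_\gamma$.* This variable vanishes outside the event $G_\gamma=\{\sum_\ell V_\ell(w_\gamma)>\kappa\}$. The stages with $N_\ell>e^{29BL}$ contribute at most $Ce^{-29BL/4}\le\kappa/2$ to that sum. Applying Markov's inequality to the other stages and using (12), we get

$$\sum_\gamma P(G_\gamma)\le\frac2\kappa\sum_{\ell:\,N_\ell\le e^{29BL}}2N_\ell a_\ell\le4e^{36BL}A. \tag{17}$$

Partition $G_\gamma$ according to the largest $\ell$ for which $H_{\gamma\ell}=0$. The part indexed by $\ell$ belongs to $\mathcal F_{\ell+1}$, and on it $D''_\gamma=\sum_{\ell'\le\ell}D_{\ell'}(w_\gamma)$. Take the constant $t=37B$ and apply (11) successively on each part. Since $\sum_\ell V_\ell(w_\gamma)\le4B^2\sum_\ell\nu_\ell\le C\log\log n$, we obtain
$$E\big[e^{3t|D''_\gamma|}1_{G_\gamma}\big]\le2(\log n)^CP(G_\gamma).$$
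By (13) and (17),
$$\sum_\gamma E\Psi(3D''_\gamma)\le n\Psi(0)+Ce^{-BL}(\log n)^CA\le2+\frac{CA}{\log n}.$$
In view of (5), this completes the proof of (15).

*Step 5: the two risks.* Inequality (15) says that $E\|\hat f-f_\lambda\|_2^2\le C(R+\lambda^2)/\log n$. Expand the square of $\hat f-f=(\hat f-f_\lambda)+(f_\lambda-f)$ and apply the Cauchy–Schwarz inequality to the cross term. This proves (2).

For (3), write $h=\hat f-f_\lambda=\sum_kh_k\phi_{Jk}$. Let $K$ be the largest number of the original design points lying in one cell. Since $h(x)^2\le Cn\sum_kh_k^2\,1\{x\in\operatorname{supp}\phi_{Jk}\}$, we have
$$\frac1n\sum_ih(x_i)^2\le CK\|h\|_2^2.$$
For $m=\lceil4\log n/\log\log n\rceil$, we have $P(K\ge m)\le n/m!\le n^{-2}$. Moreover $K\le n$, and the conditional mean of $\|h\|_2^2$ given the design is bounded, since $\|\hat f\|_2^2\le n^{-1}\sum_iy_i^2$. Therefore
$$\frac1n\sum_iEh(x_i)^2\le Cm\,E\|h\|_2^2+\frac Cn\le\frac{C(R+\lambda^2)}{\log\log n}.$$
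The function $f_\lambda$ is not random, so $n^{-1}\sum_iE(f_\lambda(x_i)-f(x_i))^2=R$. Expanding the square as before proves (3). $\square$

**Proof of Corollary 1.** Bound (4) follows from $\min(\theta^2,\lambda^2)\le2\log n\,\min(\theta^2,1/n)$.

For the second assertion we may assume $p\le2$, because $\Theta^\alpha_p(M)\subset\Theta^\alpha_2(M)$ when $p>2$. Choose $j_1$ with $2^{-j_1(\alpha+1/2)}\asymp\lambda$. Since $\alpha+1/2-1/p>0$,
$$R_n(f)\le2^{j_1}\lambda^2+\lambda^{2-p}M^p\sum_{j\ge j_1}2^{-jp(\alpha+1/2-1/p)}\le C2^{j_1}\lambda^2\le C\lambda^{4\alpha/(1+2\alpha)}.\qquad\square$$

### 5.4. Proof of Theorem 2

Adding a constant to $f$ adds the same constant to $\hat f_b$, so we may assume $|f|\le M$. Allowing for the jump at the endpoints, we have $\omega(h)^2\le Ch^{\min(2\alpha,1)}$. Hence $A/n\le CJn^{-\min(2\alpha,1)}$. Fix $s>0$ such that

$$\min(2\alpha,1)-s>\frac{2\alpha}{1+2\alpha}. \tag{18}$$

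Put $u(w)=\sum_{\ell:N_\ell>n^s}D_\ell(w)$ and $u_\gamma=u(w_\gamma)$. By Lemma 6,

$$\sum_\gamma E(\beta_\gamma-u_\gamma)^2\le Cn^sA. \tag{19}$$

For a unit vector $w$, the $V_\ell(w)$ with $N_\ell>n^s$ sum to at most $Cn^{-s/4}$. With $t_0=s\log n/(16B)$, inequality (11) therefore gives $Ee^{\pm t_0u(w)}\le e$. In particular, $Eu_\gamma^2\le C$.

The unit sphere in a space of dimension at most $b$ has a $1/2$-net of at most $5^b$ points. Applying this to the span of $\{w_\gamma:\gamma\in Q\}$ gives $Ee^{t_0\|u_Q\|/2}\le5^be$ for every block $Q$. Since $b\le\log n$, Jensen's inequality yields
$$Ee^{L\|u_Q\|}\le(5^be)^{2L/t_0}\le e^{CL}.$$
Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives $Ee^{L\|Z_Q\|}\le e^{L\sqrt b+L^2/2}$. Put $L_b=\sqrt n\,\lambda_b=L+\sqrt{b-1}$. As $Z_Q$ and $u_Q$ are independent,

$$E(\|Z_Q+u_Q\|-L_b)_+^2\le e^{-LL_b}\,Ee^{L\|Z_Q\|}\,Ee^{L\|u_Q\|}\le n^{-1}e^{CL}\le Cn^{s-1}. \tag{20}$$

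In the scale of (6), the block rule is $\eta(x)=x-\Pi x$, where $\Pi$ is the projection onto the ball of radius $L_b$. The identity $\eta(\vartheta+x)-\vartheta=\eta(x)+\Pi x-\Pi(\vartheta+x)$ shows that
$$\|\eta(\vartheta+x)-\vartheta\|\le(\|x\|-L_b)_++\min(\|\vartheta\|,2L_b).$$
Apply this with $\vartheta=\sqrt n\,\theta_Q$ and $x=\beta_Q+Z_Q$, and use (19) and (20). Including the $2^{j_0}$ unthresholded terms, we obtain
$$E\|\hat f_b-f\|_2^2\le C\sum_Q\min(\|\theta_Q\|^2,\lambda^2)+\sum_{j\ge J}\sum_k\theta_{jk}^2+Cn^{s-1}(1+A).$$

By Lemma 1 and (18), the last two terms are $o(n^{-2\alpha/(1+2\alpha)})$. By Lemma 1 again, the first is at most
$$C\sum_{j<J}\Big\{\min\big(2^{-2j\alpha},2^j\lambda^2/b\big)+\lambda^2\Big\}\le C(\lambda^2/b)^{2\alpha/(1+2\alpha)}.\qquad\square$$

### 5.5. Proof of Theorem 3

(i) Let $m=\lceil\sqrt n\rceil$, $F(x)=e^{2\pi\mathrm imx}$ and $c_n=Mm^{-\alpha}/(2\pi)$. The real and imaginary parts of $c_nF$ belong to $\Lambda^\alpha(M)$. Combine the sorted estimators of these two functions into one complex estimator $\hat F$, and let $\tilde F$ be its version without thresholding.

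Let $x_{(i)}$ be the order statistics. For $0<t<1$, the variable $\sqrt n(x_{(\lceil nt\rceil)}-t)$ converges in law to $N(0,t(1-t))$. By dominated convergence,
$$c_n^{-2}\|E\tilde F\|_2^2=\frac1n\sum_i|EF(x_{(i)})|^2\longrightarrow q^2:=\int_0^1e^{-4\pi^2t(1-t)}\,dt<1.$$

Let $P_j$ be the projection onto the span of the $\phi_{jk}$. Since $F$ is periodic with Lipschitz constant $2\pi m$, we have $\|F-P_jF\|_2\le Cm2^{-j}$. We can therefore choose $2^j\asymp m$ so that $\|P_jF\|_2\ge(1+q)/2$.

Thresholding moves each real coefficient by at most $\lambda$. Since $\alpha<1/2$, it follows that
$$\|P_j(\hat F-\tilde F)\|_2\le C2^{j/2}\lambda=o(c_n).$$
This is the only property of the thresholding rule that we use. Consequently,
$$\|E\hat F-c_nF\|_2\ge c_n\|P_jF\|_2-\|E\tilde F\|_2-o(c_n)\ge c_n\Big(\frac{1-q}{2}-o(1)\Big).$$
By Jensen's inequality, the sum of the two risks is at least a constant times $c_n^2\asymp n^{-\alpha}$.

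(ii) Let $S$ be the number of design points in $[0,1/2)$. The sorted regression values are $1\{i\le S\}$. Put $h=n^{-1/2}\sum_{i\le S}\phi_{Ji}$. This function is bounded, and it equals $1_{[0,S/n)}$ except within $C/n$ of the two jumps. Hence $\|h-1_{[0,S/n)}\|_2^2\le C/n$, and $h$ has at most $CJ$ nonzero coefficients.

Condition on the design. Each nonzero or unthresholded coefficient contributes at most $C\lambda^2$ to the mean of $\|\hat f_*-h\|_2^2$. Each of the others contributes $\Psi(0)/n\le2n^{-2}$. Thus
$$E\|\hat f_*-1_{[0,S/n)}\|_2^2\le C(\log n)^2/n.$$
On the other hand, $E\|1_{[0,S/n)}-f\|_2^2=E|S/n-1/2|\sim(2\pi n)^{-1/2}$. The triangle inequality completes the proof. $\square$
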